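# A Short Regret Proof for Thompson Sampling in Online Network Revenue Management

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ferreira, Simchi-Levi and Wang (2015) state that two Thompson sampling algorithms for pricing with limited inventory have regret $O(\sqrt T\log T\log\log T)$ on every non-degenerate instance. We give a short proof of the stronger bound $O(\sqrt{T\log T})$, without assuming non-degeneracy. The proof rests on two elementary lemmas and Hoeffding's inequality. One hypothesis must be made explicit. The original proof treats the demands for different products as independent, although the original model lets them be correlated. We show that under arbitrary correlation the statement is false for both algorithms. Our bound holds under a condition weaker than independence, and the same proof gives the best possible exponent of $T$ under arbitrary correlation.

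**Keywords:** revenue management, Thompson sampling, bandits with knapsacks, problem-dependent regret

## 1 Introduction

### 1.1 Motivation and Setting

A retailer sells several products from a fixed stock over $T$ periods and learns demand while selling. Ferreira, Simchi-Levi and Wang (2015), henceforth FSW, propose a natural policy for this problem. In each period, the retailer draws mean demands from Beta posteriors, solves the resulting linear program (LP), and randomizes over prices according to its solution. They call this policy TS-fixed, and its version for general resource-constrained bandits TS-general.

Their Theorem 1 states that both policies have regret $O(\sqrt T\log T\log\log T)$ if demand is bounded and the optimal solutions of the true LP are non-degenerate. The proof is long because it tracks the optimal basis of the sampled LP and the convergence of its solution. We show that it is enough to track the optimal value.

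### 1.2 Literature Review

The related work falls into three groups.

The first group studies bandits with constraints. Badanidiyuru et al. (2013) obtain problem-independent bounds for other algorithms, and we follow them in treating time as a resource. The journal version of FSW (Ferreira et al., 2018) bounds Bayesian regret. This is an average over a prior, and it does not yield the theorem for a fixed instance. Husar and Volfovsky (2026) also prove a Bayesian bound for a related policy and leave a frequentist bound open. Saxena et al. (2020) treat one linear constraint with a unique non-degenerate optimum, using dual perturbations and lemmas of Agrawal and Goyal (2013a). Gangrade and Saligrama (2025) use specially designed noise in place of Beta posteriors. They compare perturbed programs by rescaling solutions, as we do in Lemma 1. We know of no other proof of the theorem of FSW.

The second group develops the analysis of Thompson sampling, and we borrow several of its ideas.

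- Agrawal and Goyal (2012, 2013a) control exploration through the reciprocal of a posterior probability, and bound Beta tails through binomial tails.
- Kaufmann et al. (2012) show as an intermediate step that the best arm is pulled often.
- Agrawal and Goyal (2013b) show that a favorable sample forces the pull of an "unsaturated" arm.
- Russo and Van Roy (2014) sum confidence widths along the arms pulled, and Abeille and Lazaric (2017) split regret at the value of the sampled problem.
- Wang and Chen (2018) use the event that several Beta samples are accurate at once, assuming independent outcomes.

The third group concerns failures of Thompson sampling. Honda and Takemura (2014) show that a rare unlucky start can cause polynomial regret under some priors, and our counterexamples use this mechanism. Zhang and Combes (2021) prove lower bounds in high dimensions using tails of products of Beta variables. Perrault et al. (2020) ask for an analysis of Beta sampling in semi-bandits without independent outcomes.

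### 1.3 Overview of Main Contributions

Our main contribution is the proof in Appendices A.1 and A.2. Two steps make it short.

The first step is a counting argument. Suppose a set of arms cannot attain the optimal LP value. Then any accurate sample puts a fixed amount of probability on arms outside that set. We apply this to the most frequently pulled arms. It replaces FSW's dual perturbation lemma, basis inversion, $O(\log\log T)$ epochs, and separate treatment of multiple optima.

The second step is a lower bound on Beta probabilities that follows from the inequality of arithmetic and geometric means (AM–GM). It replaces the binomial estimates in Lemma 4 of Agrawal and Goyal (2013a), which FSW import.

We do not prove the theorem exactly as printed, because in that form it is false (Theorem 2). Section 2.1 of FSW allows correlated demands, but the proof of their Lemma 2 factors an expectation over products as if they were independent. Theorem 1 covers the independent case in full, with a better rate and no non-degeneracy assumption. It also gives the correct exponent for the model as printed.

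## 2 Dynamic Pricing Model

### 2.1 Formulation

We use one formulation for both algorithms. There are $K$ arms (price vectors) and $M$ resources. Resource $j$ has initial inventory $I_j=c_jT$, where $c_j>0$ is fixed.

In period $t$ the retailer pulls an arm $A_t$. The outcome consists of a revenue $V_t\in[0,1]$, consumptions $C_{jt}\in[0,1]$, and $N$ *indicators* with values in $\{0,1\}$. Each arm has a fixed outcome distribution, and outcomes are independent across pulls.

The indicators of arm $k$ have an unknown mean vector $d_k\in[0,1]^N$. The mean revenue and mean consumptions of arm $k$ are $r_k(d_k)$ and $b_{jk}(d_k)$, where $r_k,b_{jk}:[0,1]^N\to[0,1]$ are known affine functions.

The season ends after period $T$ or when some resource runs out. The revenue of the period in which a resource runs out may be lost.

### 2.2 Model Discussion

After a change of units, the formulation includes every setting in the theorem of FSW.

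- **TS-fixed, Bernoulli demand.** The indicators record the purchases of the $N$ products. With prices $p_{ik}$ and resource requirements $a_{ij}$, we have $r_k(u)=\sum_i p_{ik}u_i$ and $b_{jk}(u)=\sum_i a_{ij}u_i$.
- **TS-general.** There are $N=M+1$ indicators, one for the reward and one for each resource. The reward and the consumptions are known multiples of their indicators.
- **Bounded support.** An observation $z\in[\underline d,\bar d]$ is re-sampled into an indicator that equals one with probability $(z-\underline d)/(\bar d-\underline d)$. The mean of $z$ is then an affine function of the mean of the indicator.

We measure the dependence within one outcome as follows.

**Definition.** An instance has *$m$ classes* if the indicators of each arm can be divided into $m$ possibly empty classes, such that the indicators within each class are mutually independent. Dependence between classes is unrestricted.

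Independent demands need only one class, and every instance has $N$ classes. Two classes suffice for two arbitrarily correlated products. They also suffice for the display advertising example of FSW, where each arm has only two non-constant indicators.

## 3 Thompson Sampling Algorithm with Limited Inventory

Let time be resource $0$, with $c_0=1$, $C_{0t}=1$ and $b_{0k}\equiv1$. For $\theta=(\theta_1,\dots,\theta_K)$ with $\theta_k\in[0,1]^N$, define

$$
f(\theta)=\max_{x\ge0}\Big\{\sum_k r_k(\theta_k)x_k\ :\ \sum_k b_{jk}(\theta_k)x_k\le c_j\ \text{ for } j=0,\dots,M\Big\}. \tag{1}
$$

Let $N_k(t)$ be the number of pulls of arm $k$ in the first $t$ periods. Let $W_{ik}(t)$ be the number of those pulls in which indicator $i$ was one.

**Algorithm 1 (TS-fixed and TS-general of FSW).** In each period $t$ of the season:

1. *Sample.* Independently for all $i$ and $k$, draw $\theta_{ik}(t)$ from $\mathrm{Beta}\big(W_{ik}(t-1)+1,\ N_k(t-1)-W_{ik}(t-1)+1\big)$.
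2. *Optimize.* Find an optimal solution $x(t)$ of (1) at $\theta(t)$.
3. *Pull.* Choose $A_t=k$ with probability $x_k(t)/\sum_l x_l(t)$.
4. *Update.* Observe the outcome, and update the counts and the inventory.

## 4 Theoretical Analysis

The instance is fixed and $T$ grows. As in FSW, constants in $O(\cdot)$ may depend on the instance.

### 4.1 Benchmark and Linear Programming Relaxation

Let $R(T)$ be the revenue of Algorithm 1, and let $R^*(T)$ be that of an optimal policy that knows the outcome distributions. Define

$$\mathrm{Regret}(T)=E[R^*(T)]-E[R(T)].$$

Write $f^*=f(d)$ and $c=\min_{0\le j\le M}c_j$. Both are at most one. In our model, the LP bound of Gallego and van Ryzin (1997) reads

$$E[R^*(T)]\le f^*\cdot(T+1/c). \tag{2}$$

To see this, let $\bar n_k$ be a policy's expected number of pulls of arm $k$, including the last period of the season. That period overshoots each inventory by at most one unit, so $\sum_k b_{jk}(d_k)\bar n_k\le c_jT+1\le c_j(T+1/c)$. Hence $\bar n/(T+1/c)$ is feasible in (1) at $d$. The expected revenue is at most $\sum_k r_k(d_k)\bar n_k$, which gives (2).

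### 4.2 Analysis of the Algorithm

**Theorem 1.** *Let $m\ge2$. On every instance with $m$ classes, both TS-fixed and TS-general satisfy*

$$\mathrm{Regret}(T)=O\big(T^{1-1/m}(\log T)^{1/m}\big).$$

*In particular, if the indicators of each arm are independent, or more generally if two classes suffice, then*

$$\mathrm{Regret}(T)=O\big(\sqrt{T\log T}\big).$$

*The optimal solution of the LP need not be unique or non-degenerate.*

*Proof Sketch.* Appendix A.2 gives the full proof in three parts. Part I bounds regret by the sampling errors of the pulled arms and the shortfalls $(f^*-f(\theta(t)))^+$. Part II shows that the frequently pulled arms soon suffice to attain $f^*$. Part III sums the confidence widths. □

The next result shows that some restriction on dependence is necessary. Following FSW, we call a basic solution of (1) non-degenerate if exactly $M+1$ of its variables and slacks are positive.

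**Theorem 2.** *Let $N\ge3$ and $\alpha<1-1/N$. For each of TS-fixed and TS-general, there is a Bernoulli instance with $N$ indicators and a unique, non-degenerate LP optimum on which $\mathrm{Regret}(T)\ge T^\alpha$ for all large $T$.*

The proof is in Appendix A.3. For a concrete case, take three products with ample inventory. At price $1$ each, all three sell together with probability $0.7$, and otherwise none sells. At price $2/3$ each, all three always sell. TS-fixed treats one refusal as three independent observations, and its regret eventually exceeds $T^{0.56}$.

Taking $N=m$ in Theorem 2 shows that the exponent in Theorem 1 cannot be lowered for any $m\ge3$.

## 5 Extension: One Purchase per Period

A common source of correlation is a customer who buys at most one product. Such an instance may need $N$ classes, but the square-root rate still holds.

**Proposition 1.** *If at most one indicator in each outcome equals one, then $\mathrm{Regret}(T)=O(\sqrt{T\log T})$.*

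Only one inequality in the proof of Theorem 1 changes. See Appendix B.

## 6 Conclusion

The regret of Thompson sampling with inventory can be bounded through LP values alone, without reference to optimal bases. This shortens the analysis, improves the rate and removes the non-degeneracy assumption. Correlation within an outcome can raise the regret exponent to $1-1/N$, but no further. Our constants, like those of FSW, depend on the instance, and we make no claim about problem-independent bounds.

## A Proofs for Section 4

### A.1 Preliminaries

If $f^*=0$, the regret is zero by (2), so assume $f^*>0$. Then some $r_k$ is positive on the open cube, and hence $x(t)\ne0$ almost surely.

The choices of Algorithm 1 do not depend on the remaining inventory. We therefore let it run for all $T$ periods, and count revenue only during the season.

As is standard, we draw in advance a *table* $\mathcal D$ containing an infinite i.i.d. sequence of outcomes for each arm, independently across arms. The $n$th pull of an arm reads its $n$th entry. The randomization in steps 1 and 3 is independent of $\mathcal D$.

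Let $\|\cdot\|$ be the maximum norm. An affine function from $[0,1]^N$ to $[0,1]$ is 1-Lipschitz in this norm, because the absolute values of its linear coefficients sum to at most one. Put $L=1+1/c$. For a set $S$ of arms, let $f_S(\theta)$ be the value of (1) when $x_k=0$ is imposed for $k\notin S$.

**Lemma 1.** *Let $x$ be optimal in (1) at $\theta$, and let $S$ be a set of arms.*

*(a) We have $f_S(\theta)\le f(\theta)\le f_S(\theta)+\sum_{k\notin S}x_k$.*

*(b) If $\|\theta_k-d_k\|\le\delta$ for all $k\in S$, then $|f_S(\theta)-f_S(d)|\le L\delta$.*

*Proof.* (a) The first inequality is immediate. For the second, setting $x_k=0$ outside $S$ preserves feasibility and loses at most $\sum_{k\notin S}x_k$.

(b) Take an optimal solution of either restricted program. Its entries sum to at most one, so passing to the other program changes the objective and each constraint by at most $\delta$. Dividing the solution by $1+\delta/c$ restores feasibility and loses at most a further $\delta/c$. □

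Let $Q_k(n,\delta)$ be the probability, given $\mathcal D$, that a sample $\theta_k$ based on the first $n$ entries of arm $k$ satisfies $\|\theta_k-d_k\|\le\delta$.

**Lemma 2.** *Suppose the instance has $m$ classes.*

*(a) For $n\ge0$ and $\delta>0$, we have $E[1-Q_k(n,\delta)]\le2Ne^{-n\delta^2}$.*

*(b) For $0<\epsilon<1$, the variable $H_k=\sup_{n\ge0}1/Q_k(n,\epsilon)$ satisfies $E[H_k^{1/m}]<\infty$.*

*Proof.* Drop the index $k$. Let $W_i$ be the sum of indicator $i$ over the first $n$ entries, and let $W=(W_1,\dots,W_N)$.

(a) Realize $\theta_i$ as the $(W_i+1)$th smallest of $n+1$ independent uniform variables on $[0,1]$. The event $\theta_i>d_i+\delta$ requires $d_i+\delta<1$. It also requires $Z\le W_i$, where $Z$ counts how many of the first $n$ uniforms are at most $d_i+\delta$.

The difference $Z-W_i$ has mean $n\delta$ and is a sum of $2n$ independent terms, each with range of length one. By Fact C.1, $P(Z\le W_i)\le e^{-n\delta^2}$. The lower tail is symmetric, and a union bound over $i$ proves (a).

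(b) Fix a possible value $w$ of $W$. Write $P(w)=P(W=w)$, and let $Q(w)$ be the value of $Q(n,\epsilon)$ when $W=w$. Put

$$\phi_i(u)=\binom n{w_i}u^{w_i}(1-u)^{n-w_i}\le1.$$

Then $(n+1)\phi_i$ is the density of $\theta_i$, and $\phi_i(d_i)=P(W_i=w_i)$.

For $v\in[0,1]$, the point $u=(1-\epsilon)d_i+\epsilon v$ lies within $\epsilon$ of $d_i$. Weighted AM–GM, applied to $u$ and to $1-u$, gives

$$\phi_i(u)\ge\phi_i(d_i)^{1-\epsilon}\phi_i(v)^{\epsilon}\ge\phi_i(d_i)^{1-\epsilon}\phi_i(v).$$

Multiply by $n+1$, integrate using $du=\epsilon\,dv$, and take the product over $i$:

$$Q(w)\ge\epsilon^N\prod_iP(W_i=w_i)^{1-\epsilon}. \tag{3}$$

For each class, $P(w)$ is at most the product of $P(W_i=w_i)$ over that class. Multiplying over the classes gives

$$P(w)^m\le\prod_iP(W_i=w_i). \tag{4}$$

Together, (3) and (4) give $P(w)Q(w)^{-1/m}\le\epsilon^{-N}P(w)^\epsilon$.

If $Q(w)\ge1/2$, then $Q(w)^{-1/m}\le2$. If $Q(w)<1/2$, then $P(w)\le4Ne^{-n\epsilon^2}$ by (a) and Markov's inequality. For each $n$ there are at most $(n+1)^N$ values of $w$, so

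$$E[H_k^{1/m}]\le2+\epsilon^{-N}\sum_{n\ge0}(n+1)^N\big(4Ne^{-n\epsilon^2}\big)^{\epsilon}<\infty. \qquad\square$$

### A.2 Proof of Theorem 1

Let $T\ge2$ and write $n_k(t)=N_k(t-1)+1$. Define the shortfall and the sampling error in period $t$ by

$$g_t=\big(f^*-f(\theta(t))\big)^+,\qquad e_t=\|\theta_{A_t}(t)-d_{A_t}\|.$$

Both lie in $[0,1]$.

**Part I: Bound the regret in terms of $g_t$ and $e_t$.**

Fix $t$ and $j\in\{0,\dots,M\}$. Put $s=\sum_kx_k(t)$ and $\pi=x(t)/s$. The number $u=\sum_k\pi_kb_{jk}(\theta_k(t))/c_j$ is at most $1/s$ by feasibility, and at most $1/c$ because $b_{jk}\le1$. Hence

$$\sum_k\pi_kr_k(\theta_k(t))=\frac{f(\theta(t))}{s}\ge f(\theta(t))\,u\ge f^*u-\frac{g_t}{c}.$$

Define $D_{jt}=f^*C_{jt}/c_j-V_t$, so that $|D_{jt}|\le1/c$. Let $E_t$ denote expectation given the past, $\theta(t)$ and $x(t)$. Replacing $\theta(t)$ by $d$ in $r_k$ and $b_{jk}$, and using the Lipschitz property, we get

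$$E_t[D_{jt}]\le L\,E_t[g_t+e_t].$$

Let $\tau$ be the first period in which the cumulative consumption of some resource $J\in\{0,\dots,M\}$ reaches $c_JT$. Resource $0$ ensures $\tau\le T$. All revenue before period $\tau$ is collected, so

$$f^*T-R(T)\le1+\sum_{t\le\tau}D_{Jt}\le1+\sum_{j=0}^M\Big|\sum_{t\le\tau}\big(D_{jt}-E_t[D_{jt}]\big)\Big|+L\sum_{t\le T}E_t[g_t+e_t].$$

Each sum inside the absolute values is a stopped martingale with second moment at most $T/c^2$. Therefore

$$f^*T-E[R(T)]\le1+\frac{(M+1)\sqrt T}{c}+L\,E\Big[\sum_{t\le T}(g_t+e_t)\Big]. \tag{5}$$

**Part II: Show that the frequently pulled arms attain $f^*$.**

Call a set $S$ *sufficient* if $f_S(d)=f^*$. The set of all arms is sufficient, and the empty set is not. Let $\Delta>0$ be the minimum of $f^*-f_S(d)$ over the finitely many insufficient sets.

Apply Lemma 2(b) with $\epsilon=\Delta/(4L)$, and put $H=\prod_kH_k$. The sequences of different arms are independent, so $E[H^{1/m}]<\infty$.

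Let $\ell_t\ge1$ be the largest integer $\ell$ for which $\{k:n_k(t)\ge\ell\}$ is sufficient. Then $S=\{k:n_k(t)>\ell_t\}$ is insufficient.

Given $\mathcal D$ and the past, with probability at least $1/H$ every arm satisfies $\|\theta_k(t)-d_k\|\le\epsilon$. In that case Lemma 1 gives

$$f^*-L\epsilon\le f(\theta(t))\le f^*-\Delta+L\epsilon+\sum_{k\notin S}x_k(t),$$

so $\sum_{k\notin S}x_k(t)\ge\Delta/2$. Arm $k$ is pulled with probability at least $x_k(t)$. Thus

$$P\big(n_{A_t}(t)\le\ell_t\mid\mathcal D,\text{ past}\big)\ge\frac{\Delta}{2H}.$$

Fix a real $v>0$. Every period with $\ell_t\le v$ has $n_{A_t}(t)\le v$ with conditional probability at least $\Delta/(2H)$. The latter event occurs at most $Kv$ times, since each pull raises the count of the pulled arm. Hence

$$E\big[\#\{t\le T:\ell_t\le v\}\mid\mathcal D\big]\le Bv,\qquad\text{where } B=2KH/\Delta. \tag{6}$$

**Part III: Sum the confidence widths.**

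Put $\lambda=\sqrt{6\log T}>1$. Let $\mathcal E$ be the event that $\|\theta_k(t)-d_k\|\le\lambda/\sqrt{n_k(t)}$ for all $k$ and all $t\le T$. By Lemma 2(a) and a union bound,

$$P(\mathcal E^c)\le T\sum_k\sum_{n=1}^{T-1}E\Big[1-Q_k\Big(n,\frac{\lambda}{\sqrt{n+1}}\Big)\Big]\le\frac{2NK}{T}.$$

The term $n=0$ is absent because $\lambda>1$. So $\mathcal E^c$ contributes $O(1)$ to (5).

On $\mathcal E$, the sampling errors satisfy

$$\sum_te_t\le\lambda K\sum_{n=1}^Tn^{-1/2}\le2\lambda K\sqrt T.$$

Also on $\mathcal E$, Lemma 1 applied to the sufficient set $\{k:n_k(t)\ge\ell_t\}$ gives $g_t\le L\lambda/\sqrt{\ell_t}$. By (6),

$$E\Big[\sum_t\ell_t^{-1/2}\,\Big|\,\mathcal D\Big]=\int_0^\infty E\big[\#\{t\le T:\ell_t\le z^{-2}\}\mid\mathcal D\big]\,dz\le\int_0^\infty\min\{T,Bz^{-2}\}\,dz=2\sqrt{BT}.$$

Since $m\ge2$, we have $\min\{T,a\}\le T^{1-2/m}a^{2/m}$ for all $a\ge0$. Therefore

$$E\Big[\mathbf 1_{\mathcal E}\sum_tg_t\Big]\le E\big[\min\{T,\,2L\lambda\sqrt{BT}\}\big]\le T^{1-1/m}\Big(\frac{48L^2K\log T}{\Delta}\Big)^{1/m}E[H^{1/m}].$$

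All other terms in (5) are $O(\sqrt{T\log T})$, which is $O(T^{1-1/m}(\log T)^{1/m})$. Combining (5) with (2) proves Theorem 1. □

### A.3 Proof of Theorem 2

We may assume $\alpha\ge1/2$. Put $p=1-1/N$. Choose $0<y<p<q<1$, with $y$ and $q$ so close to $p$ that

$$\beta=\frac{\log(1-q)}{N\log(1-y)}<1-\alpha.$$

Let $\rho=y/p<1$.

Both instances have a *risky* arm $0$, whose outcome is determined by one coin with success probability $q$. The other arms are *safe*, meaning that their outcomes are deterministic. Each of the $N$ samples for arm $0$ yields an estimate $u_i$ of $q$, specified below.

Call a period *blocked* if $\sum_iu_i<Ny$ and every safe-arm indicator that always equals one has a sample of at least $\rho$. We first check that in a blocked period arm $0$ is not pulled, and each safe arm is pulled with probability at least some constant $\sigma>0$.

**Part I: Construct the instances.**

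*TS-fixed.* We use the original, unscaled units. There are $N$ products, each using one unit of a single resource with $c_1=N$. Inventory therefore never restricts sales.

Arm $0$ prices every product at $1$. All products sell on a success, and none sells on a failure. Arm $1$ prices every product at $p$, and all products sell. The unique LP optimum is $x=(1,0)$. Its resource slack is positive, so it is non-degenerate.

Let $u_i=\theta_{i0}$. In a blocked period, $\sum_iu_i<Np\rho\le p\sum_i\theta_{i1}$. So arm $1$ is pulled, and we may take $\sigma=1$.

*TS-general.* There are $M=N-1$ resources. Safe arm $j\in\{1,\dots,M\}$ earns $1$ and uses one unit of resource $j$. Its consumption coefficients for the other resources are zero.

On a success, arm $0$ earns $1$ and uses nothing. On a failure, it earns nothing and uses one unit of every resource. Set $c_1=\sigma$ and $c_2=\dots=c_M=2\sigma$, where $\sigma>0$ satisfies $\sigma/(1-q)+2M\sigma/\rho<1$. Sums over $j$ below run from $1$ to $M$.

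With $\gamma=N(q-p)/(1-q)>0$, the true LP objective is

$$qx_0+\sum_jx_j=\sum_j\big(x_j+(1-q)x_0\big)+\gamma(1-q)x_0.$$

Hence $f^*=\sum_jc_j+\gamma\sigma$. The unique optimum is $x_0=\sigma/(1-q)$, $x_1=0$ and $x_2=\dots=x_M=\sigma$. The time slack is the only positive slack, so this optimum is non-degenerate.

Write $\nu_k$ and $\eta_{jk}$ for the reward and consumption samples of arm $k$. Let $u=(\nu_0,1-\eta_{10},\dots,1-\eta_{M0})$. Since $Ny=M\rho$, in a blocked period we have

$$\nu_0<\sum_j\eta_{j0}-M(1-\rho)\le\rho\sum_j\eta_{j0}\le\sum_j\frac{\nu_j}{\eta_{jj}}\eta_{j0}.$$

The sampled objective equals

$$\sum_j\frac{\nu_j}{\eta_{jj}}\big(\eta_{jj}x_j+\eta_{j0}x_0\big)-\Big(\sum_j\frac{\nu_j}{\eta_{jj}}\eta_{j0}-\nu_0\Big)x_0.$$

Its unique maximizer is therefore $x_0=0$ and $x_j=c_j/\eta_{jj}\ge\sigma$. This point satisfies the time constraint by the choice of $\sigma$.

**Part II: Bound the probability that arm 0 is abandoned.**

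Let $n$ be the least positive integer with $(n+1)^N(1-y)^{Nn}\le1/(2T)$. The first $n$ table entries of arm $0$ are all failures with probability $(1-q)^n=T^{-\beta+o(1)}$. Condition on this event.

If arm $0$ is never pulled an $n$th time, then $N_0(T)\le n$ already. Otherwise, condition also on the history through its $n$th pull.

Until arm $0$ is pulled again, the $u_i$ are independent $\mathrm{Beta}(1,n+1)$ variables, and $E[(1-u_i)^{-n}]=n+1$. By AM–GM and Markov's inequality,

$$P\Big(\sum_iu_i\ge Ny\Big)\le P\Big(\prod_i(1-u_i)^{-n}\ge(1-y)^{-Nn}\Big)\le\frac1{2T}.$$

The relevant samples of a safe arm $k$ are $\mathrm{Beta}(n_k(t),1)$. So, given the past, such a period is blocked with probability

$$a_t\ge\Big(1-\frac1{2T}\Big)\prod_{k\text{ safe}}\big(1-\rho^{n_k(t)}\big)^N.$$

Let $E'$ refer to the process in which the sample in each remaining period is drawn conditionally on that period being blocked. In the original process, all remaining periods are blocked with probability $E'[\prod_ta_t]$.

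Under $E'$, each safe arm is pulled with probability at least $\sigma$ in every period. Its count therefore stays at any one value for at most $1/\sigma$ periods in expectation. By Jensen's inequality,

$$E'\Big[\prod_ta_t\Big]\ge\exp E'\Big[\sum_t\log a_t\Big]\ge\frac12\prod_{l\ge1}(1-\rho^l)^{NK/\sigma}.$$

The right side is positive and independent of $T$. Consequently,

$$P(N_0(T)\le n)\ge T^{-\beta-o(1)}. \tag{7}$$

**Part III: Bound the regret from below.**

For TS-fixed, always pulling arm $0$ is optimal. Thus

$$\mathrm{Regret}(T)=N(q-p)\,E[T-N_0(T)]\ge N(q-p)(T-n)\,P(N_0(T)\le n).$$

For TS-general, let $F$ count the failures of arm $0$ during the season, including its last period. The quantity $V_t-\sum_jC_{jt}$ is zero for a safe arm and has mean $\gamma(1-q)$ for arm $0$. Hence

$$E[R(T)]\le\sum_j(c_jT+1)+\gamma E[F],\qquad F\le\min\{\sigma T+1,\ N_0(T)\}.$$

The derivation of (5) also applies to the policy that uses $\theta(t)=d$ in every period, for which $g_t=e_t=0$. So $E[R^*(T)]\ge f^*T-O(\sqrt T)$, and

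$$\mathrm{Regret}(T)\ge\gamma(\sigma T-n)\,P(N_0(T)\le n)-O(\sqrt T).$$

In both cases the theorem follows from (7), because $n=O(\log T)$ and $1-\beta>\alpha\ge1/2$. □

## B Proof for Section 5

The proof of Theorem 1 uses the classes only through (4). An extra factor $(n+1)^N$ on the right of (4) leaves the series in Lemma 2(b) convergent. It therefore suffices to prove, for $n\ge1$, that

$$P(w)^2\le(n+1)^N\prod_{i=1}^NP(W_i=w_i). \tag{8}$$

Add a category $0$ for "no purchase", and discard categories of probability zero. If only one category remains, (8) is trivial. Otherwise, regard $d$ and $z=w/n$ as probability vectors on the remaining categories, and put

$$\Phi(z)=\sum_iz_i\log\frac{z_i}{d_i},\qquad\Psi(z)=\sum_i(1-z_i)\log\frac{1-z_i}{1-d_i}.$$

The ratio of the multinomial probabilities of $w$ under $d$ and under $z$ is $e^{-n\Phi(z)}$. So $P(w)\le e^{-n\Phi(z)}$.

The function $\phi_i$ of Lemma 2 has integral $1/(n+1)$ and is maximized at $z_i$. Thus $\phi_i(z_i)\ge1/(n+1)$ and $\phi_i(d_i)/\phi_i(z_i)\le1$. The product of these ratios over all categories is $e^{-n(\Phi(z)+\Psi(z))}$. Hence

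$$\prod_{i=1}^NP(W_i=w_i)\ge(n+1)^{-N}e^{-n(\Phi(z)+\Psi(z))}.$$

It remains to show that $\Psi(z)\le\Phi(z)$. Put $h=z-d$, so that $\sum_ih_i=0$. Along the segment from $d$ to $z$, the function $\Phi-\Psi$ and its first derivative vanish at $d$. At an interior point $a$ of the segment, its second derivative is

$$\Lambda-\sum_i\frac{h_i^2}{1-a_i},\qquad\text{where }\Lambda=\sum_i\frac{h_i^2}{a_i}.$$

By Cauchy–Schwarz, $h_i^2=(\sum_{l\ne i}h_l)^2\le(1-a_i)(\Lambda-h_i^2/a_i)$. This rearranges to $h_i^2/(1-a_i)\le a_i\Lambda$. Summing over $i$ shows that the second derivative is nonnegative. So $\Psi(z)\le\Phi(z)$, which proves (8) and Proposition 1. □

## C Useful Facts

**Fact C.1** (Hoeffding, 1963). Let $X$ be a sum of $n\ge1$ independent random variables, each taking values in an interval of length one. Then $P(X\le E[X]-a)\le e^{-2a^2/n}$ for every $a\ge0$.
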